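# A Needle for Every Haystack: Recovering Hidden Patterns from Anonymized Networks with Arbitrary Attachments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An active attack on an anonymized network plants a pattern of links among new accounts and later searches for it. Backstrom, Dwork, and Kleinberg showed that the search can be made efficient when the accounts have logarithmic degree. We consider an attacker who controls only the links among its own accounts. The rest of the $n$-node network, including up to $\Delta$ further links at each account, is arbitrary and unknown, but independent of the attacker's random choices. For every fixed $\delta>0$, we give a pattern on at most $\delta\sqrt\Delta+O(\log n)$ accounts that can be located exactly, with probability at least $1-\delta$, in polynomial time. When $\Delta$ is polynomial in $n$, no pattern on $o(\sqrt\Delta)$ accounts can do this, assuming the partite planted clique conjecture.

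**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

**Keywords:** anonymization, active attacks, planted subgraphs, semirandom models

## 1. INTRODUCTION

**Hidden patterns.** Suppose that a social network is about to be published with its names removed. Backstrom, Dwork, and Kleinberg [3] observed that an attacker can prepare by opening a few accounts and linking them in a recognizable way. Once located in the published graph, these accounts serve as landmarks for identifying the users attached to them. The attacker never sees the network beforehand, so one design has to work in every network. It must be unique there, and it must be easy to find.

The answers in [3] to these two requirements have different scope. A random pattern on slightly more than $2\log n$ accounts is unique with high probability, however the rest of the network is attached to it. The efficient search, on the other hand, needs the accounts to have small degree. With degrees up to $\Delta$, the bound on its running time becomes $n\Delta^{O(\log\Delta)}$. The second attack of [3] needs an even thinner attachment.

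An attacker has limited say over who links to its accounts, as Narayanan and Shmatikov point out [17]. So it is natural to ask whether the restriction on degrees is needed. Is there a pattern that can be found quickly in every network, under every attachment, and how large must it be? The obvious candidates do not work. A uniformly random pattern is believed to be hard to find in a dense random network even when it has $n^{0.99}$ nodes [5], and a clique can be swallowed by a larger clique.

**The present work: Patterns that tolerate arbitrary attachments.** A *host with degree bound $\Delta$* is an $n$-node graph with an ordered set $X$ of $k$ *accounts*, such that $X$ spans no edges and each account has at most $\Delta$ neighbors. Other nodes may have any degree. An *attack* draws a random graph $H$ on $X$ and remembers its random choices. Adding $H$ to the host gives a graph $G$, which is released with its nodes randomly renamed. The attack *succeeds* if it names the node of $G$ corresponding to every account.

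The host may be chosen with full knowledge of the attack, but before the random choices are made. This is the model of the uniqueness theorem in [3]. Some such independence is necessary, since a host that sees $H$ can contain a second copy of it.

We determine the order of the number of accounts needed for efficient recovery.

- The *relay-based attack* uses $O(\sqrt\Delta\log^3\Delta+\log n)$ accounts. On every host it succeeds with probability $1-o(1)$, in time $n\Delta^{O(1)}$.
- The *sieve-based attack* uses at most $\delta\sqrt\Delta+O(\log n)$ accounts, for any fixed $0<\delta<1$. On every host it succeeds with probability at least $1-\delta$, in time $n\Delta^{O(\log(2/\delta))}$.
- If $\Delta\ge n^{\Omega(1)}$, then a polynomial-time attack with $o(\sqrt\Delta)$ accounts and constant success probability would refute the partite planted clique conjecture.

The case $\Delta=n$ puts no restriction on the host. It says that a suitably designed pattern on about $\delta\sqrt n$ nodes can be found in any graph. This matches the order of the smallest cliques that are known to be efficiently findable in a uniformly random graph [2].

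The consequences for privacy are as in [3]. Suppose the attacker also decides which of $\lceil3\log n\rceil$ designated accounts each targeted user is linked to, and does so by fair coins. These links are part of the host and count toward $\Delta$. With high probability no other node has the same neighbors among the designated accounts as a target does. Locating $X$ therefore reveals the targets and all edges among them.

**The nature of the attacks.** The pattern is built to pass a signal from one group of accounts to the next. A signal is a random vector supported on a group, and a linear map computed from $G$ turns each signal into the following one. The same map also passes along clutter from the host, which is initially much stronger than the signal. However, each step is made along parallel lanes, and each lane flips the signal by a secret sign. When we undo the flips and average, the signal is preserved and the clutter loses half its expected energy. After logarithmically many steps the clutter is gone.

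The pattern has to hold all these steps at once, which costs a polylogarithmic factor. The second attack removes this factor by discounting nodes as it goes, so that later steps can be much weaker than earlier ones. The difficulty is that the discounts are computed from a graph that already contains the secrets of the later steps. We control this dependence by capping every coordinate of the computation.

**Related work.** Mauw et al. [16] give heuristic active attacks that tolerate perturbation of the released graph. Eppstein et al. [10] prove guarantees for watermarking graphs drawn from random models.

The closest algorithmic work is on semirandom planted cliques, beginning with Feige and Kilian [12]. The results of [8, 7, 4, 13] reach clique size $\sqrt n$ up to logarithmic factors. They allow an adaptive adversary away from the clique, but the edges leaving the clique are generated at random. Feige and Grinberg [11] allow an adversarial location in a random host. Agrimonti et al. [1] allow an arbitrary host subject to a degree condition, with a clique of linear size at a random location. In our setting the host, the location, and the attachments are all worst-case. In exchange, we design the pattern and hold its key.

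Several ingredients are borrowed. The final verification uses the random subgraph of [3]. Guessing a few nodes to shrink the search space comes from [2], and correlating against secret signs is the principle of spread-spectrum watermarking [9]. Our capped systems are standard monotone variational inequalities [14], and we analyze them by a comparison of the familiar leave-one-out type. The lower bound uses a color-and-complement reduction as in [15].

Throughout, logarithms are to base 2, we assume $\log n\le\Delta\le n$, and we write $\Lambda=\log\Delta$. Smaller degree bounds can be raised to $\log n$. All statements are for sufficiently large $n$, uniformly over hosts. We write $G(u,v)=1$ for an edge and $G(u,v)=-1$ for a non-edge.

## 2. THE RELAY-BASED ATTACK

### 2.1 Description of the Attack

Both attacks use the following gadget. A *relay* has a width $R$, a length $T$, and strengths $\theta_1,\dots,\theta_T\ge0$ whose sum is at most 1. It consists of one account called the *pointer*, together with $3R$ disjoint *groups* $B_{\ell,i}$ of equal size. Here $1\le i\le R$, and the *layer* $\ell$ is always read modulo 3.

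For $0\le t\le T$, each account $x$ in layer $t$ draws a *symbol* $s_t(x)\in[-1,1]$ from a symmetric distribution. For $1\le t\le T$ and all $i,j$, we draw a uniform *sign* $\sigma_{tij}\in\{-1,1\}$. All these choices are independent. Given them, the pairs $x\in B_{\ell-1,i}$, $y\in B_{\ell,j}$ become edges independently, with

$$E[G(x,y)]=\sum_{1\le t\le T,\ t\equiv\ell\ (\mathrm{mod}\ 3)}\theta_t\,\sigma_{tij}\,s_{t-1}(x)\,s_t(y).\tag{1}$$

The pointer is joined to the accounts $x$ of layer 0 with $s_0(x)>0$.

**The construction of $H$.** Let $q=\lceil12\log n\rceil+2$.

(1) Build a relay with $R=2$, $T=6\lceil3\Lambda\rceil$, strengths $1/T$, uniform $\pm1$ symbols, and groups of size $h=\lceil4\Lambda^3\sqrt\Delta\rceil$.

(2) Add $q$ *markers*. Join each marker to each account of $B_{0,1}$ by a fair coin.

(3) Add three *sorters*. Give the six groups and the set of markers seven distinct three-bit codes. Join each of their accounts to the sorters indicated by its code.

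(4) Add a *root*, joined to all accounts created so far.

(5) Add $q$ *core* accounts. Decide every pair of accounts that includes a core account by a fair coin.

All remaining pairs of accounts are non-edges.

**Recovering $H$ from $G$.** For a real matrix $M$ and a number $\lambda>0$, consider the linear system

$$u+Mv/\lambda=m,\qquad v-M^{\top}u/\lambda=0,\tag{2}$$

and put $\Phi_M(m)=2v$. The matrix of this system is the identity plus a skew-symmetric matrix, so its inverse has norm at most 1. The map $\Phi_M$ also has norm at most 1, because its singular values have the form $2x/(1+x^2)$.

(1) Try every node of degree at most $\Delta+k$ as the root, and every tuple of its neighbors as the sorters and pointer. Let $C_{\ell,i}$ consist of the remaining neighbors of the root that show the code of $B_{\ell,i}$. Write $I_{\ell,i}=C_{\ell,i}\cap B_{\ell,i}$. The algorithm uses only the sizes of the sets $I_{\ell,i}$, and takes them to be $h$, their value for the correct guess.

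(2) Let $m_0^i$ be the pointer's $\pm1$ adjacency vector on $C_{0,i}$, divided by $\sqrt{|I_{0,i}|}$. For $t=1,\dots,T$ compute

$$m_t^j=\tfrac12\sum_{i=1}^2\sigma_{tij}\,\Phi_M(m_{t-1}^i).$$

In the $i$th term, $M$ is the $\pm1$ adjacency matrix from $C_{t-1,i}$ to $C_{t,j}$, and $\lambda=\sqrt{|I_{t-1,i}||I_{t,j}|}/T$.

(3) Let $\mathcal T$ be the set of multiples of 3 in $(T/2,T]$. Give a node $y\in C_{0,1}$ the *label* $x\in B_{0,1}$ if $\sqrt{|I_{0,1}|}\,m_t^1(y)$ is at distance less than $1/2$ from $s_t(x)$ for every $t\in\mathcal T$. Let $Y$ be the set of labeled nodes.

(4) For each marker, the labels predict its adjacency to every node of $Y$. Find the neighbor of the root that agrees with at least three quarters of these predictions.

(5) Find the core accounts by their adjacencies to the markers, and then all other accounts by their adjacencies to the core. If the result is an induced copy of $H$, output it.

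A guess is abandoned if a step has no unique answer, or if it proposes an account of degree above $\Delta+k$. Step (5) need only inspect neighbors of nodes already found, so each guess takes time $\Delta^{O(1)}$. Since the maps $\Phi_M$ do not amplify errors, it suffices to compute them to inverse-polynomial accuracy.

### 2.2 Analysis

We state the main lemma in enough generality for the second attack as well.

LEMMA 2.1. *Consider the relay above, with groups of any size at most $\Delta$. Fix all pairs that have an endpoint outside the relay. Fix disjoint sets $C_{\ell,i}$ that meet the relay only in subsets $I_{\ell,i}\subseteq B_{\ell,i}$, and suppose that*

$$|C_{\ell,i}|\le N\le16\Delta,\qquad |I_{\ell,i}|\ge h_0,\qquad h_0^2\ge\Lambda^6N.$$

*Run steps (2) and (3) with the true pointer and the true sizes. With high probability, $|Y|=(1+o(1))|I_{0,1}|$, and all but $o(|Y|)$ nodes of $Y$ are labeled correctly.*

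*Proof.* Let $\hat s_t^i$ be the unit vector that equals $s_t/\sqrt{|I_{t,i}|}$ on $I_{t,i}$ and vanishes on the rest of $C_{t,i}$. For a term of step (2), write $I=I_{t-1,i}$ and $J=I_{t,j}$. Split $M=A+P$, where $P$ holds the entries in $I\times J$ and $A$ holds the others. The matrix $A$ is fixed.

Define the *clutter* by $g_0^i=m_0^i-\hat s_0^i$ and

$$g_t^j=\tfrac12\sum_i\sigma_{tij}\,\Phi_A(g_{t-1}^i).$$

The vectors $g_0^i$ are fixed, and $g_t^j$ depends only on the signs of the first $t$ steps. The signs of step $t$ are independent of $g_{t-1}$, so the cross term in $\|g_t^j\|^2$ has mean zero. Hence

$$E\|g_t^j\|^2\le\tfrac14\sum_iE\|g_{t-1}^i\|^2\le2^{-t}N/h_0.\tag{3}$$

(CLAIM.) *Let $\alpha=T\sqrt N/h_0$. For any term, with $a=\hat s_{t-1}^i$, $b=\hat s_t^j$, $\sigma=\sigma_{tij}$, and $g=g_{t-1}^i$, we have*

$$E\|\Phi_M(a+g)-\sigma b-\Phi_A(g)\|^2\le(6\alpha)^2.$$

Let $(u^0,v^0)$ solve (2) with matrix $A$ and input $g$. This vector has norm at most $\|g\|$. Substitute $(u^0+a/2,\ v^0+\sigma b/2)$ into (2) with matrix $M$ and input $a+g$. The two equations are off by

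$$\frac{\sigma Mb-\lambda a}{2\lambda}+\frac{Pv^0}{\lambda}\qquad\text{and}\qquad\frac{\lambda\sigma b-M^\top a}{2\lambda}-\frac{P^\top u^0}{\lambda}.$$

Condition on all the signs, which determines $u^0$ and $v^0$. For $x\notin I$, the coordinate $(Mb)_x$ has mean 0 and variance 1. For $x\in I$, condition also on the symbols of $x$. By (1), the variables $\sigma P_{xy}s_t(y)$ for $y\in J$ are then independent, with mean $s_{t-1}(x)/T$. So $(\sigma Mb)_x$ has mean $\lambda a_x$ and variance at most 1. Together these give

$$E\|\sigma Mb-\lambda a\|^2\le N\le\alpha^2\lambda^2.$$

Under the same conditioning, the entries $P_{xy}$ for $y\in J$ are independent with mean zero. Using (3), we get

$$E\|Pv^0\|^2\le|I|\,E\|g\|^2\le|I|N/h_0\le\alpha^2\lambda^2.$$

Thus the first discrepancy has root-mean-square norm at most $3\alpha/2$. By symmetry, so does the second. The inverse of the system has norm at most 1, and $\Phi_M$ doubles its second component. This proves the claim.

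Let $e_t^j=m_t^j-\hat s_t^j-g_t^j$, so that $e_0^j=0$. Since $\|\Phi_M\|\le1$, the claim shows that each step adds at most $6\alpha$ to $\max_j(E\|e_t^j\|^2)^{1/2}$. For $t\in\mathcal T$ we therefore have

$$E\|m_t^1-\hat s_t^1\|^2\le72T^2\alpha^2+2^{1-T/2}N=O(\Lambda^{-2}).$$

Call $y\in C_{0,1}$ *misread* if $\sqrt{|I_{0,1}|}\,|m_t^1(y)-\hat s_t^1(y)|\ge1/2$ for some $t\in\mathcal T$. The expected number of misread nodes is $O(|I_{0,1}|/\Lambda)$, so with high probability their number is $o(|I_{0,1}|)$.

Finally, $|\mathcal T|\ge3\Lambda$, so the strings $(s_t(x))_{t\in\mathcal T}$ for $x\in B_{0,1}$ are distinct with probability at least $1-1/\Delta$. A node that is not misread then receives its own name if it lies in $I_{0,1}$, and no label otherwise. ■

THEOREM 2.2. *The relay-based attack uses $O(\sqrt\Delta\log^3\Delta+\log n)$ accounts and runs in time $n\Delta^{O(1)}$. On every host with degree bound $\Delta$, it succeeds with probability $1-o(1)$.*

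*Proof.* The number of accounts is $6h+2q+5$, and there are $O(n\Delta^4)$ guesses. We show that the correct guess produces $X$, and that no guess produces anything else.

Condition on the coins involving the core. For the correct guess, $C_{\ell,i}$ consists of $B_{\ell,i}$, some core accounts, and some neighbors of the root outside $X$. It is a fixed set of size at most $h+q+\Delta\le16\Delta$, so Lemma 2.1 applies.

(CLAIM 1.) *With high probability, step (4) finds every marker.*

No set $C_{\ell,i}$ contains a marker, so the labels are independent of the coins joining the markers to $B_{0,1}$. A marker agrees with its predictions at every correctly labeled node. Any other node $v$ agrees with them at each correctly labeled $y\ne v$ independently with probability $1/2$. By Hoeffding's inequality, $v$ passes the test with probability $e^{-\Omega(|Y|)}$. We have $|Y|\ge\Delta^{0.4}$, and there are $O(\Delta^2)$ choices of a marker and a neighbor of the root. Claim 1 follows.

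(CLAIM 2.) *With high probability, each core account is the only non-marker with its set of neighbors among the markers, and each other account is the only non-core node with its set of neighbors in the core. Moreover, all these sets are nonempty.*

Each possible coincidence has probability $2^{-q}$, and there are $O(n^2)$ of them. So Claim 2 holds, and step (5) completes the recovery for the correct guess.

(CLAIM 3.) *With high probability, the identity is the only induced embedding of $H$ in $G$.*

This is a coarse form of Theorem 2.1 of [3], and we include a proof. By Claim 2, it suffices to show that every embedding fixes the core. Condition on all pairs not contained in the core. Let $\psi$ be an injection from the core into $G$ that moves $j\ge1$ nodes.

At least $j(q-1)/2$ core pairs contain a moved node, and at most $j/2$ of these are mapped to themselves. For the other pairs $e$, the arcs $e\to\psi(e)$ form disjoint paths and cycles. The constraints $G(e)=G(\psi(e))$ hold with probability $2^{-p}$ on a path with $p$ arcs, and with probability $2^{1-p}\le2^{-p/2}$ on a cycle with $p\ge2$ arcs. So $\psi$ preserves adjacency and non-adjacency with probability at most $2^{-j(q-2)/4}\le n^{-3j}$.

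There are at most $n^{2j}$ such injections, and $\sum_{j\ge1}n^{-j}\le2/n$. ■

## 3. THE SIEVE-BASED ATTACK

Lemma 2.1 needs the square of the group size to exceed the number of candidates by a polylogarithmic factor. We now show how to reach this situation from a constant factor. The relay of Section 2, which we call the *outer relay*, makes no use of the pairs within a group. We use those pairs to thin out each candidate set in advance.

**The construction of $H$.** In this section, put

$$R=2^{71},\qquad T=\lceil\log\Lambda\rceil,\qquad h=\lfloor\delta\sqrt\Delta/(18R)\rfloor.$$

(1) Build the outer relay with the width, length, strengths, and symbols of Section 2, but with groups of size $3Rh$.

(2) On each of its six groups, build an independent *inner relay* with its own pointer. It has width $R$, length $T$, groups of size $h$, and strengths $\theta_t=2^{-t}$. Its symbols $s_0(x)$ are uniform on $\{\pm1/\sqrt3\}$, and its later symbols are uniform on $[-1,1]$. Thus all symbols have variance $1/3$.

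(3) Add markers as before, and $r=O(\log(2/\delta))$ sorters, with $r$ specified below. Give the $18R$ inner groups and the set of markers distinct, uniformly random $r$-bit codes. Add the root and the core as before.

**Capped systems.** Put $\beta=2^{60T}$. Given weights $w$ with entries in $(0,1]$, write $\|f\|_w^2=\sum_xw_xf_x^2\le\|f\|^2$. Call a square matrix $L$ *admissible* for $w$ if $z^\top Lz\ge\sum_xz_x^2/w_x$ for all $z$.

We say that $z$ *solves* $(L,f)$ if $z$ lies in the box $\|z\|_\infty\le\beta$ and $\langle f-Lz,\ z'-z\rangle\le0$ for every $z'$ in the box. In particular, $Lz=f$ on all coordinates that have not reached the cap. A coordinate $x$ is *hot* for $z$ if $|z_x|>\beta/2$.

LEMMA 3.1. *If $L$ is admissible, then $(L,f)$ has a unique solution $z$, and $\|z\|\le\|f\|$. Suppose also that $z'$ solves $(L',f')$, where $L'$ is admissible for $w$. Let $d$ vanish on the hot coordinates of $z$, with $\|d\|_\infty\le\beta/2$. Then*

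$$\|z'-z-d\|\le\|L'(z+d)-Lz+f-f'\|_w.\tag{4}$$

*Proof.* Take $K\ge\|L\|$. The solutions are the fixed points of the map that projects $z-(Lz-f)/K^2$ onto the box. This map contracts distances by a factor $\sqrt{1-K^{-2}}$, which gives existence and uniqueness.

If $z_1,z_2$ solve $(L',f_1),(L',f_2)$, then adding the defining inequalities gives

$$\sum_x(z_1-z_2)_x^2/w_x\le\langle f_1-f_2,\ z_1-z_2\rangle.$$

By Cauchy–Schwarz, $\|z_1-z_2\|\le\|f_1-f_2\|_w$. The same bound for $L$, compared with the solution $0$ of $(L,0)$, gives $\|z\|\le\|f\|$.

Finally, $z+d$ lies in the box, and $f-Lz$ vanishes on the support of $d$. Hence $z+d$ solves $(L',\ f-Lz+L'(z+d))$, and (4) follows. ■

The contraction also computes the solutions needed below, to within distance 1, in time $\Delta^{O(1)}$.

**Recovering $H$ from $G$.** We guess the root, the sorters, and the seven pointers. The codes then define a *part* $U_{\ell,i}$ for each group of each inner relay, in the same way that they defined candidate sets before. For each inner relay we run the following *sieve*. Products and quotients of vectors are entrywise, and $\tau_t=2^{-5(t+1)}$.

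(1) Let $m_0^i$ be the pointer's $\pm1$ adjacency vector on $U_{0,i}$, divided by $\sqrt3$. For $t\le0$, let all weights $w_t^i$ equal 1.

(2) At step $t=1,\dots,T$, process each *block* $(i,j)$ as follows. Let $M$ be the $\pm1$ adjacency matrix from $U_{t-1,i}$ to $U_{t,j}$, and let $\Gamma=2^{-t}h$. Let $w$ equal $w_{t-4}^i$ on the rows and $w_{t-3}^j$ on the columns. Compute the solution $z^{ij}=(u^{ij},v^{ij})$ of $(L,(m_{t-1}^i,0))$, where

$$L(u,v)=(u/w+Mv/\Gamma,\ \ v/w-M^\top u/\Gamma).$$

Then set

$$m_t^j=\frac1R\sum_i\sigma_{tij}v^{ij},\qquad w_t^j=\min\{1,\ \max\{1/\beta,\ (m_t^j/\tau_t)^2\}\}.$$

(3) Output a list consisting of the set $\{x:|z^{ij}_x|\ge\beta/8\}$ for each block of each step, together with the set $\{x:|m_T^1(x)|\ge\tau_T/2\}$.

We then try every choice of one set from each of the six lists as the candidate sets $C_{\ell,i}$ of the outer relay, and every choice of the six sizes $|I_{\ell,i}|$. For each choice we run steps (2)–(5) of the recovery algorithm of Section 2.

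**Analysis of the sieve-based attack.** The main work is the following lemma. The constant in its $O(\eta)$ term is absolute.

LEMMA 3.2. *Fix a constant $0<\eta\le1$ and an inner relay, and fix all pairs with an endpoint outside this relay. Suppose its parts are fixed disjoint sets of size at most $N=\eta h^2$, each meeting the relay in exactly its own group, and that the sieve uses the true pointer. With probability $1-O(\eta)-o(1)$, the list contains a set of size at most $2^{-55T}h^2$ that includes at least $2^{-23T}h$ accounts of the relay.*

*Proof.* Let $\mathcal F_t$ be generated by the symbols and signs with index at most $t$. Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and the signs of step $t$. Thus $s_t$ is independent of $\mathcal G_t$.

We compare the sieve with an *ideal run*. In the ideal run all systems are solved exactly. Moreover, at step $t$, each entry of $M$ between two groups is replaced by the sum (1) restricted to indices at most $t$. The first $t$ steps of the ideal run are then $\mathcal F_t$-measurable. From now on $m,w,z$ refer to the ideal run, and tildes mark the real one. By Lemma 3.1 and induction, every $m$ and $z$ has norm at most $\sqrt N$.

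(CLAIM 1.) *With high probability, all the distances $\|\tilde z-z\|$ and $\|\tilde m-m\|$ are at most $h^{o(1)}$.*

Consider a block at step $t$, and let $Z$ be the real matrix minus the ideal one. It is supported on the $h\times h$ entries between the two groups, and these are at most 2 in absolute value.

Each omitted term of (1) involves symbols of index greater than $t$ at both endpoints. So, given $\mathcal F_t$, all the signs, and the symbols of $x$, the entries in row $x$ of $Z$ are independent with mean zero. The same holds for columns. Because of the cap, $E\|Zv\|^2$ and $E\|Z^\top u\|^2$ are at most $4h^2\beta^2$. With probability $1-O(T/\beta^2)$, both norms are therefore at most $h\beta^2$ in every block.

Let $D$ bound the distances before step $t$. Each entry of $1/w$ is a $\beta^2$-Lipschitz function of the corresponding entry of an earlier $m$. Apply (4) with $d=0$. Accounting in turn for the weights, the matrix, the input, and the numerical error, we get

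$$\|\tilde z-z\|\le2\beta^3D+2^{T+1}\beta^2+D+1.$$

Each step thus multiplies $D+1$ by at most $\beta^4$. Since $\beta^{4T}=2^{240T^2}=h^{o(1)}$, Claim 1 follows.

We next decompose the ideal vector on each part as

$$m_t=c_t\,w_{t-3}\,s_t+g_t+e_t,\tag{5}$$

where $s_t$ is extended by zero outside the group. The scalar $c_t$ and the clutter $g_t$ will be $\mathcal G_t$-measurable. We start with $c_0=1$, $g_0=m_0-s_0$, and $e_0=0$.

Consider a block at step $t\ge1$, with row group $I$, column group $J$, and sign $\sigma$. Write $a=s_{t-1}$ on $I$ and $b=s_t$ on $J$, and write the input as $m=c\,wa+g+e$. The ideal matrix is $A+2^{-t}\sigma ab^\top$, where $A$ has entries in $[-1,1]$. Both $A$ and $w$ are $\mathcal F_{t-3}$-measurable. Put $\mu=\frac1{3h}\sum_{y\in J}w_y$, and consider the admissible matrices

$$\begin{aligned}
L_0(u,v)&=(u/w+Av/\Gamma,\ \ v/w-A^\top u/\Gamma),\\
L_1(u,v)&=L_0(u,v)+\tfrac{\mu}{h}\,(a\langle a,u\rangle,\ 0),\\
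L(u,v)&=L_0(u,v)+\tfrac{\sigma}{h}\,(a\langle b,v\rangle,\ -b\langle a,u\rangle).
\end{aligned}$$

The ideal solution $z=(u,v)$ solves $(L,(m,0))$. Let $z^0=(u^0,v^0)$ solve $(L_0,(g,0))$, and let $z^1=(u^1,v^1)$ solve $(L_1,(m,0))$. The matrix $L_1$ imitates the effect of the next signal on the rows without referring to $b$ or $\sigma$.

The vector $z^0$ is $\mathcal G_{t-1}$-measurable, so it is independent of $a$ and $b$. The vector $z^1$ and the number $c'=\langle a,u^1\rangle/h$ are $\mathcal F_{t-1}$-measurable, so they are independent of $b$ and of the signs of step $t$. We define $c_t$ and $g_t$ as the averages of $c'$ and $\sigma v^1$ over the $R$ blocks entering the part. Equation (5) then defines $e_t$.

Put $\varepsilon_t=2^{-10(t+1)}$. Say that step $t$ is *good* if the following hold on each of its $R$ output parts:

(i) $8^{-t}\le c_t\le1$;

(ii) $\|e_t\|\le\varepsilon_t\sqrt h$;

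(iii) at least $(1-\sum_{p=1}^t4^{-p})h$ accounts of the group have $w_t=1$.

The quantity in (iii) is at least $2h/3$. Let $\mathcal E_t\in\mathcal F_t$ be the event that steps $1,\dots,t$ are all good. For $t\le0$ this event is certain.

(CLAIM 2.) *On each part, both $\mathbf 1_{\mathcal E_t}\|m_t\|^2/\tau_t^2$ and $\mathbf 1_{\mathcal E_t}\sum_xw_t(x)$ have expectation $O(2^{-60t}N)$.*

On $\mathcal E_t$ we have $\|m_t\|^2\le2\|g_t\|^2+8h$. The signs of step $t$ are independent of $\mathcal F_{t-1}$, and $\|v^1\|\le\|m\|$ in each block. So

$$E[\mathbf 1_{\mathcal E_t}\|m_t^j\|^2]\le\frac2{R^2}\sum_iE[\mathbf 1_{\mathcal E_{t-1}}\|m_{t-1}^i\|^2]+8h.$$

By induction this is at most $2^{-70t}N+16h$, which is $O(2^{-70t}N)$ for $t\le T$. Claim 2 follows, since $\sum_xw_t(x)\le N/\beta+\|m_t\|^2/\tau_t^2$.

The cap could block the signal if many accounts reached it. Put $\varphi=2^{-22T}$, and call a block *overloaded* if more than $\varphi h$ accounts $x\in I\cup J$ have $|z_x|\ge\beta/4$. We will see that an overloaded block already yields the set we want.

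(CLAIM 3.) *The probability that $\mathcal E_{t-1}$ holds, no block of step $t$ is overloaded, and step $t$ is not good is at most $O(2^{-t}\eta)+h^{-1/2+o(1)}$.*

Fix a block. We may assume $0\le c\le1$, since this is a $\mathcal G_{t-1}$-measurable consequence of $\mathcal E_{t-1}$. Define

$$S_1=\frac1{3h}\sum_{x\in I}w_x,\qquad S_2=\frac1{3h}\sum_{x\in I}w_x^2,\qquad c^*=\frac{cS_2}{1+\mu S_1}.$$

Let $d_x=w_x(cw_x-\mu c^*)a_x$ for those $x\in I$ that are not hot for $z^0$. Let $d'_y=w_yb_y$ for those $y\in J$ that are not hot for $z^1$. Both vectors are zero elsewhere. Given $\mathcal G_{t-1}$, the entries of $d$ are independent, have mean zero, and lie in $[-1,1]$. The same is true of $d'$ given $\mathcal F_{t-1}$.

We discard two unlikely events. First, by Chebyshev's inequality, with probability $1-O(\beta^2/\sqrt h)$ the numbers

$$\langle a,u^0\rangle,\quad\langle b,v^0\rangle,\quad\langle b,v^1\rangle,\quad\langle a,d\rangle,\quad\langle b,d'\rangle\tag{6}$$

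are all within $h^{3/4}$ of their conditional means. Here we condition on $\mathcal G_{t-1}$ for the products with $a$, and on $\mathcal F_{t-1}$ for those with $b$. The first three means are zero.

Second, the conditional expectation of $\|A^\top d\|_w^2$ is at most $h$ times the total column weight. That of $\|Ad'\|_w^2$ is at most $h$ times the total row weight. The events $\mathcal E_{t-3}$ and $\mathcal E_{t-4}$ are $\mathcal G_{t-1}$-measurable and contain $\mathcal E_{t-1}$. So by Claim 2 and Markov's inequality,

$$\|A^\top d\|_w,\ \|Ad'\|_w\le\tfrac12\varepsilon_t\Gamma\sqrt h\tag{7}$$

holds on $\mathcal E_{t-1}$ outside an event of probability $O(2^{22t}\cdot2^{-60t}\eta)$.

Assume now these estimates, the event $\mathcal E_{t-1}$, and the absence of overload. We apply (4) three times.

*Few accounts are hot.* We have $\|m-g\|\le2\sqrt h$. Using (4) with zero displacement, together with (6), gives $\|z-z^0\|\le3\sqrt h$ and $\|z^1-z^0\|\le3\sqrt h$. Since the block is not overloaded, each of $z^0,z^1$ has at most $\varphi h+576h/\beta^2\le2\varphi h$ hot accounts in $I\cup J$.

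If no account were hot, the conditional mean of $\langle a,d\rangle/h$ would be $cS_2-\mu c^*S_1=c^*$, and that of $\langle b,d'\rangle/h$ would be $\mu$. The hot accounts change these means by at most $2\varphi$. Note that both $\sqrt\varphi$ and $h^{-1/4}$ are $o(\varepsilon_T)$.

*The signal enters the block.* Put $\xi=\langle a,u^0+d\rangle/h-c^*$, so that $\xi=o(\varepsilon_T)$. Let $\chi$ be the indicator of the accounts of $I$ that are hot for $z^0$. Direct substitution gives

$$L_1(z^0+(d,0))-L_0z^0+(g-m,0)=\big(\mu\xi a-e-\chi(cw-\mu c^*)a,\ \ -A^\top d/\Gamma\big).$$

By (4) and (7),

$$\|u^1-u^0-d\|\le(\varepsilon_{t-1}+\varepsilon_t/2+o(\varepsilon_T))\sqrt h.$$

Taking the inner product with $a/h$ shows that $|c'-c^*|\le2\varepsilon_{t-1}$.

Property (iii) for the row weights gives $S_2\ge1/6$, while $S_1,S_2,\mu\le1/3$. Hence $0.15c\le c^*\le1/3$. Since $c\ge8^{-(t-1)}$ and $2\varepsilon_{t-1}\le0.2\cdot8^{-t}$, we obtain $8^{-t}\le c'\le1$. Averaging over blocks proves (i).

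*The signal leaves the block.* Put $\xi'=\sigma\langle b,\ v^1+\sigma c'd'\rangle/h-\mu c'$, so that $\xi'=o(\varepsilon_T)$. Let $\chi'$ be the indicator of the accounts of $J$ that are hot for $z^1$. This time substitution gives

$$L(z^1+(0,\sigma c'd'))-L_1z^1=\big(\xi'a+\sigma c'Ad'/\Gamma,\ \ -\sigma c'\chi'b\big).$$

The old error $e$ does not appear here, so errors do not accumulate. By (4), (7), and the bound $\|wb-d'\|\le\sqrt{2\varphi h}$,

$$\|v-v^1-\sigma c'wb\|\le(\varepsilon_t/2+o(\varepsilon_T))\sqrt h\le\varepsilon_t\sqrt h.$$

Multiplying by $\sigma$ and averaging over blocks proves (ii).

It remains to check (iii). Condition on $\mathcal G_t$, with $c_t\ge8^{-t}$. Each $b_y$ is uniform on $[-1,1]$, so the events $|c_tb_y+g_t(y)|\le2\tau_t$ are independent and have probability at most $2\tau_t/c_t\le4^{-t}/16$. By Hoeffding's inequality, at most $4^{-t}h/8$ of them occur, except with probability $\exp(-h^{1-o(1)})$. By (ii), at most $2^{-10(t+1)}h$ accounts have $|e_t(y)|>\tau_t$.

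Every other account with $w_{t-3}(y)=1$ has $|m_t(y)|\ge\tau_t$ by (5), and hence $w_t(y)=1$. So at most $4^{-t}h$ accounts are lost, which proves (iii). A union bound over the $R^2$ blocks completes the proof of Claim 3.

Summing Claim 3 over $t$, we find that with probability $1-O(\eta)-o(1)$ either some block is overloaded or $\mathcal E_T$ holds. Assume also the conclusion of Claim 1.

If a block is overloaded, then the listed set $\{x:|\tilde z_x|\ge\beta/8\}$ contains at least $\varphi h-h^{o(1)}\ge2^{-23T}h$ accounts. Its size is at most $64\|\tilde z\|^2/\beta^2=O(2^{-120T}h^2)$.

If $\mathcal E_T$ holds, then by (iii) the listed set $\{x:|\tilde m_T^1(x)|\ge\tau_T/2\}$ contains at least $2h/3-h^{o(1)}$ accounts. Its size is at most $8\|m_T^1\|^2/\tau_T^2+h^{o(1)}$. By Claim 2 and Markov's inequality, the probability that $\mathcal E_T$ holds and this exceeds $2^{-55T}h^2$ is $o(1)$. ■

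THEOREM 3.3. *Fix $0<\delta<1$. The sieve-based attack uses at most $\delta\sqrt\Delta+O(\log n)$ accounts and runs in time $n\Delta^{O(\log(2/\delta))}$. For sufficiently large $n$, it succeeds with probability at least $1-\delta$ on every host with degree bound $\Delta$.*

*Proof.* The number of accounts is $18Rh+2q+r+8$. For each root we guess $r+7$ of its neighbors, six sets from lists of length $R^2T+1$, and six sizes. This gives the running time.

Choose $\eta$ to be a sufficiently small absolute constant times $\delta$, so that the six $O(\eta)$ terms from Lemma 3.2 add up to at most $\delta/3$.

Consider the correct guess, and condition on the coins involving the core. At most $\Delta+q=O(\Delta)$ neighbors of the root lie in the core or outside $X$. Each shows a given group's random code with probability $2^{-r}$. By Markov's inequality, the parts contain at most $\eta h^2/2$ such nodes in total, except with probability $O(2^{-r}/(\eta\delta^2))$. A choice of $r=4\log(1/\delta)+O(1)$ makes this at most $\delta/3$ and provides enough distinct codes. Each part then has size at most $h+\eta h^2/2\le\eta h^2$.

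Each sieve reads only its own relay's pairs and pairs that are already fixed. Lemma 3.2 therefore supplies six sets that are independent of the outer relay and of the markers' coins. They satisfy the hypotheses of Lemma 2.1 with $N=2^{-55T}h^2$ and $h_0=2^{-23T}h$, because $h_0^2/N=2^{9T}\ge\Lambda^6$.

Since $h_0=\Delta^{1/2-o(1)}$, Claims 1–3 in the proof of Theorem 2.2 apply unchanged. The total probability of failure is at most $2\delta/3+o(1)$. ■

## 4. A LOWER BOUND

In the *partite planted clique* problem, $N$ nodes are divided into $k$ known classes of equal size. One node is chosen at random from each class, and the chosen nodes are made into a clique. Every other pair is an edge independently with probability $1/2$.

We use the search form of the partite planted clique conjecture of Brennan and Bresler [6]: *if $k=o(\sqrt N)$, then no randomized polynomial-time algorithm finds the planted clique with probability bounded away from zero.*

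THEOREM 4.1. *Assume this conjecture, and let $\Delta\ge n^\gamma$ for a constant $\gamma>0$. No attack with $k=o(\sqrt\Delta)$ accounts, whose construction and recovery take polynomial time, succeeds with probability bounded away from zero on every host with degree bound $\Delta$.*

*Proof.* Suppose there is such an attack. Take an instance with $N=k\lfloor\Delta/k\rfloor$ nodes and classes $V_1,\dots,V_k$. Draw the attack's pattern $H$. Whenever accounts $i\ne j$ are non-adjacent in $H$, complement all pairs between $V_i$ and $V_j$. Add isolated nodes to bring the total to $n$.

The planted nodes now induce $H$, with account $i$ in class $V_i$. Every other pair among the original nodes is still an independent fair coin, even given the planted nodes and the attacker's random choices. So the resulting graph is $H$ added to an independent host, and this host has degree bound $N\le\Delta$.

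Rename the nodes at random and run the recovery algorithm. It returns the planted nodes with probability bounded away from zero, in time polynomial in $n$ and hence in $N$. Since $k=o(\sqrt N)$, this contradicts the conjecture. ■

## 5. DISCUSSION

The two requirements that Backstrom, Dwork, and Kleinberg placed on a hidden pattern have very different prices. Under arbitrary attachments, $O(\log n)$ accounts suffice for uniqueness. For polynomial $\Delta$, efficient recovery is possible with any constant multiple of $\sqrt\Delta$ accounts and, under the conjecture of Section 4, with no smaller order. The lower bound uses only a uniformly random host padded with isolated nodes. In this sense, a network built to defeat the attack hides the pattern no better than a random one does.

The results are asymptotic. We have not optimized the constants, and those of Section 3 are far too large for practice. The patterns are dense, and we make no claim that they would escape a curator's notice. The lower bound concerns attackers who locate their accounts through internal links alone, and it does not cover an attacker who also exploits knowledge of its external links.

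Two questions remain. The first is whether $O(\sqrt\Delta+\log n)$ accounts can achieve success probability $1-o(1)$ in polynomial time. The second is whether the same threshold holds when the curator randomly flips a constant fraction of all pairs, including those inside $X$. Our proofs need the sorters to separate the groups exactly, so this case appears to require a further idea.
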